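# Pixel-wise Smoothing with an Optimal Number of Frames for Certified Robustness against Camera Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixel-wise smoothing (Hu et al., 2024) certifies a classifier against one-axis camera motion by capturing frames so densely that their certified $\ell_2$ balls cover every intermediate image. If the smoothed classifier has confidence gap $\gamma$, this takes order $\gamma^{-2}$ frames. We strengthen that theorem, for the same classifier and under the same covering property, by measuring how much the classifier depends on the pixels that actually change. Applied adaptively to a path of given variation, the new certificate needs only order $\gamma^{-1}$ frames beyond an initial partition. We prove that this count is optimal up to an absolute constant, and that no certificate based only on per-frame class probabilities and $\ell_2$ radii can beat $\gamma^{-2}$. Under a stronger geometric assumption, we also certify a full six-degree-of-freedom pose set from twelve one-dimensional camera sweeps.

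## 1 INTRODUCTION

A camera mounted on a robot or a vehicle is never exactly at its nominal pose, and a small pose change can alter the prediction of a perception model. Certifying that this does not happen requires control of every image in a continuous range of poses. Capturing those images is expensive, so the number of frames is the natural measure of efficiency.

Hu et al. (2024) introduced pixel-wise smoothing (PwS) for this task. They partition one motion axis so finely that each intermediate image is a pixel-by-pixel mixture of two adjacent frames. Their main theorem certifies robustness when the largest distance between adjacent frames is below $\sqrt2$ times the smallest certified $\ell_2$ radius.

However, this condition treats every interval as if the classifier depended entirely on the pixels that change in it. Different intervals change mostly different pixels, so this cannot be true of many nearby intervals at once. We turn this observation into a certificate and determine exactly how many frames it saves. Our contributions are as follows.

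- We prove a certificate that contains the main theorem of Hu et al. as a special case (Theorem 4.3).
- We show that its adaptive version reduces the dependence of the frame count on the gap from $\gamma^{-2}$ to $\gamma^{-1}$, for every base classifier (Theorem 4.6).
- We prove a matching lower bound for all certifiers, and a $\gamma^{-2}$ lower bound for those that use only per-frame probabilities and $\ell_2$ radii (Theorem 4.7).
- We extend pixel-wise smoothing to simultaneous motion along all six axes at the frame cost of twelve sweeps (Theorem 4.9).

## 2 RELATED WORK

**Provable defenses by randomized smoothing.** The Gaussian $\ell_2$ certificate is due to Cohen et al. (2019), with a Lipschitz formulation by Salman et al. (2019). Mohapatra et al. (2020) use gradient information to enlarge the radius on a subset of pixels. Schuchardt et al. (2023) certify from the variance of the scores. Our Lemma 4.2 combines these two ideas: it applies the Cauchy–Schwarz argument of Chapman and Robbins (1951) to a closed Sobol' index (Sobol', 2001). At one fixed image, bounds on sums of such indices follow from the classical ANOVA decomposition (Efron and Stein, 1981). We need, and prove, a bound in which the image moves.

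**Certification against transformations and camera motion.** Covering a transformation range by certified balls was developed by Li et al. (2021). Hu et al. (2024), the work closest to ours, adapt it to 3D-2D projection, and we borrow their notion of a fully-covered partition. Camera motion smoothing (Hu et al., 2022) randomizes the pose and therefore certifies a different classifier. Deterministic methods propagate bounds through a known Gaussian-splat scene (Li et al., 2025) or through a homography (Durand et al., 2026). We know of no earlier determination of the number of frames that certification requires.

## 3 BACKGROUND AND PROBLEM FORMULATION

### 3.1 3D-2D Projection

A pose $\alpha=(\mathbf R,t)$ has extrinsic matrix $E(\alpha)=\mathbf R^{-1}[\,I\mid -t\,]\in\mathbb R^{3\times4}$. A scene point $P$ with camera coordinates $(X,Y,Z)=E(\alpha)(P,1)$, $Z>0$, lands in the pixel $\lfloor(f_xX/Z+c_x,\ f_yY/Z+c_y)\rfloor$. Each pixel takes the color, in $[0,1]^K$, of the point of least depth landing in it. The resulting image is the *frame* $x(\alpha)\in\mathbb R^d$. Subscripts $u$ and $C$ denote restriction to a pixel and to a set of pixels. All norms are Euclidean.

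**Definition 3.1 (Fully-covered interval).** An interval of one-axis poses is *fully covered* if, for all $\alpha<\alpha'<\alpha''$ in it and every pixel $u$, we have $x(\alpha')_u\in\{x(\alpha)_u,x(\alpha'')_u\}$. Equivalently, each pixel changes color at most once on the interval.

The three spacing conditions of Hu et al. (2024, Theorems 4.5, 4.7 and 4.10) are used there only to obtain this property. We assume it directly, so our one-axis results apply however it is obtained.

### 3.2 Threat Model and Certification Goal

The base classifier is any measurable map $p$ from $\mathbb R^d$ to probability vectors on a finite label set $\mathcal Y$. For $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$ and a target label $y_A$, put
$$q(x)=\mathbb E\,p(x+\varepsilon),\qquad G(x)=q_{y_A}(x)-\max_{y\ne y_A}q_y(x).$$
The classifier is *robust* on a pose set $\mathcal S$ if $G(x(\alpha))>0$ for all $\alpha\in\mathcal S$. The certifier observes the scene by capturing frames.

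Given bounds $p_A\le q_{y_A}(x)$ and $p_B\ge\max_{y\ne y_A}q_y(x)$ with $p_A>p_B$, the standard certified radius is
$$R(x)=\tfrac\sigma2\big(\Phi^{-1}(p_A)-\Phi^{-1}(p_B)\big).$$
We set $R(x)=0$ if $p_A\le p_B$, and write $R^*(x)$ when the bounds are exact.

**Theorem 3.2 (Hu et al., 2024, Theorem 4.5).** Let $x_0,\dots,x_N$ be the frames of a uniform partition of a one-axis range $\mathcal S$ into fully-covered intervals. The classifier is robust on $\mathcal S$ if
$$\max_i\|x_{i+1}-x_i\|^2<2\min_iR(x_i)^2.\tag{1}$$

## 4 VARIANCE-AWARE PIXEL-WISE SMOOTHING CERTIFICATION METHOD

### 4.1 Restricted Variance of the Smoothed Classifier

We first measure how much the prediction depends on a given set of pixels.

**Definition 4.1 (Restricted variance and radius).** For an image $x$ and a pixel set $C$, let
$$v(x,C)=\mathbb E\,\big\|\mathbb E[p(x+\varepsilon)\mid\varepsilon_C]-q(x)\big\|^2 .$$
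Given bounds $p_A>p_B$ at $x$ and $\bar v\ge v(x,C)$, let
$$r(x,C)^2=\max\Big\{R(x)^2,\ \sigma^2\log\Big(1+\frac{(p_A-p_B)^2}{2\bar v}\Big)\Big\},$$
which is infinite if $\bar v=0$. If $p_A\le p_B$, let $r(x,C)=0$.

Estimating $v$ requires no additional frames. Let $\varepsilon'$ agree with $\varepsilon$ on $C$ and be resampled elsewhere, and let $\varepsilon''$ be resampled everywhere. Conditioning on $\varepsilon_C$ gives the pick-freeze identity
$$v(x,C)=\mathbb E\,\big\langle p(x+\varepsilon),\ p(x+\varepsilon')-p(x+\varepsilon'')\big\rangle.\tag{2}$$
The integrand lies in $[-1,1]$ in every dimension.

**Lemma 4.2 (Certified radius on a pixel set).** If $z$ agrees with $x$ outside $C$ and $\|z-x\|<r(x,C)$, then $G(z)>0$.

### 4.2 PwS-V: Certification with Restricted Variance

On a fully-covered interval, the two end frames reveal which pixels change. This gives the following certificate, proved together with Lemma 4.2 in Appendix B.

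**Theorem 4.3 (Certification with restricted radii).** Let $x_0,\dots,x_N$ be the frames of any partition of $\mathcal S$ into fully-covered intervals. Let $C_i$ be the set of pixels in which $x_i$ and $x_{i+1}$ differ. The classifier is robust on $\mathcal S$ if, for every $i$,
$$\|x_{i+1}-x_i\|^2<r(x_i,C_i)^2+r(x_{i+1},C_i)^2.\tag{3}$$

Since $r\ge R$, condition (1) implies (3).

### 4.3 PwS-A: Certification with Adaptive Partitions

We now show that, at small gaps, most of the frames in Theorem 3.2 need not be captured.

**Definition 4.4 (Grid and normalized variation).** A partition of $\mathcal S$ into $N$ steps is an $(N_0,N,\delta,k)$-*grid* if $N/N_0$ is a power of two and:

- **(G1)** each of the $N_0$ consecutive groups of $N/N_0$ steps spans a fully-covered interval, called a *coarse interval*;
- **(G2)** adjacent grid frames are at distance at most $\delta$;
- **(G3)** no pixel changes color more than $k\ge1$ times on $\mathcal S$.

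Its *normalized variation* is $\Lambda=kN\delta^2/\sigma^2$.

Only (G1) is an assumption. The other two items name parameters for the analysis, and the algorithm does not need to know them. Squared distances add along a fully-covered interval. Hence, when the color changes are small and evenly spread, refining the grid leaves $\Lambda$ essentially unchanged.

**Algorithm PwS-A.** Capture the $N_0+1$ coarse frames and test (3) on each coarse interval. If an interval of more than one step fails, capture its middle grid frame and test both halves. If a single step fails, abstain. Otherwise accept.

The key to the analysis is that nearby frames share a bounded total amount of restricted variance.

**Lemma 4.5 (Variance budget for moving frames).** Suppose that each pixel belongs to at most $k$ of the sets $C_1,\dots,C_m$, and that $\|z_j-z_0\|\le\sigma$ for all $j$. Then
$$\sum_{j=1}^m v(z_j,C_j)\le 11k+\sigma^{-2}\sum_{j=1}^m\|(z_j-z_0)_{C_j}\|^2 .$$

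Call valid bounds $\gamma$-*accurate* if $p_A-p_B\ge G-\gamma/2$ and $\bar v\le v+\gamma/32$.

**Theorem 4.6 (Certification with adaptive partitions).** Run PwS-A on an $(N_0,N,\delta,k)$-grid with any base classifier, and let $0<\gamma\le1$.

**(a)** With valid bounds, acceptance implies robustness on $\mathcal S$. PwS-A captures only grid frames, and it accepts whenever (1) holds on the whole grid with the same bounds $p_A,p_B$.

**(b)** Suppose that $G\ge\gamma$ at all grid frames, $\delta\le\sigma\gamma/2$, and the bounds are $\gamma$-accurate. Then PwS-A accepts after capturing at most
$$N_0+1+\frac{80\sqrt{\Lambda(1+\Lambda)}}{\gamma}\tag{4}$$
frames.

**(c)** With probability at least $1-\zeta$, valid and $\gamma$-accurate bounds are obtained from $O(\gamma^{-2}\log(N|\mathcal Y|/\zeta))$ classifier evaluations per captured frame.

For $\delta=\sigma\gamma/2$, the last term of (4) equals $40\sqrt{k(1+\Lambda)N}$. Theorem 3.2 uses all $N+1$ frames of the same grid. Lemma 4.5 and Theorem 4.6 are proved in Appendix C.

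### 4.4 Optimality of the Number of Frames

Fix a partition and its parameters. Consider randomized certifiers that may capture frames at arbitrary poses of $\mathcal S$. Call one $\gamma$-*correct* if, for every classifier and every scene satisfying (G1)–(G3), it accepts with probability at least $2/3$ when $G\ge\gamma$ on $\mathcal S$, and with probability at most $1/3$ when the classifier is not robust.

**Theorem 4.7 (Lower bounds on captured frames).** Let $\sigma,\Lambda>0$, let $k\ge1$ be an integer, and let $0<\gamma\le\min\{1,\sqrt\Lambda\}/(8k)$. There is a partition of an $x$-translation range, with parameters $(N_0,N,\delta,k)$ satisfying
$$kN\delta^2/\sigma^2=\Lambda,\qquad\delta\le\sigma\gamma/2,\qquad N_0\le\sqrt{\Lambda(1+\Lambda)}/\gamma,$$
for which the following holds. For every $\gamma$-correct certifier there are a point cloud and a binary classifier with $G\equiv\gamma$ on $\mathcal S$ on which the expected number of captured frames is at least

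**(a)** $\sqrt{\Lambda(1+\Lambda)}/(300\gamma)$, even if the certifier knows the classifier completely;

**(b)** $\Lambda/(48k\gamma^2)$, if the certifier either (i) chooses its poses independently of the scene and classifier, or (ii) sees the classifier only through $q$ and the exact $\ell_2$ robustness radius at the captured frames.

Part (a) shows that (4) is optimal up to an absolute constant, jointly in $\gamma$, $\Lambda$ and $k$ over this range. Part (b) applies to Theorem 3.2. It shows that neither a sharper $\ell_2$ radius nor adaptivity alone gives the improvement. The proof is in Appendix D.

### 4.5 PwS-6D: Certification of Six-Axis Motion from Twelve Sweeps

A product grid with $N$ steps on each of six axes has order $N^6$ frames. The geometry of projection lets us avoid such a grid.

Let $\alpha\oplus s$ be the pose obtained from $\alpha$ by translating the camera by $s(1,1,0)$ in its own coordinates. A point at $(X,Y,Z)$ moves to $(X-s,Y-s,Z)$. Its side of a given pixel border is therefore decided by an inequality $X-cZ\ge s$ or $Y-cZ\ge s$, where $c$ depends only on the border. In both cases the left side is linear in $E(\alpha)$.

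**Definition 4.8 (Simple pixel).** Let $\mathcal Q$ be a compact set of poses and let $\omega>0$. A pixel $u$ is *simple* if there are colors $c^+,c^-$ and a function $\xi(\alpha)$, linear in $E(\alpha)$ and varying by at most $\omega$ on $\mathcal Q$, such that
$$x(\alpha\oplus s)_u=\begin{cases}c^+,&\xi(\alpha)\ge s,\\ c^-,&\xi(\alpha)<s,\end{cases}\qquad\alpha\in\mathcal Q,\ |s|\le\omega .$$

This describes constant pixels, and pixels whose only change is caused by one scene point crossing one border. Other pixels are allowed. We assume a known $\eta_0$ such that the squared diameters of their color ranges, over these poses, sum to at most $\eta_0^2$. The certifier knows neither the scene points nor which pixels are simple.

**Algorithm PwS-6D.** Choose $\beta_1,\dots,\beta_n\in\mathcal Q$ with $n\le12$ such that
$$E(\alpha)=\sum_i\lambda_i(\alpha)E(\beta_i),\qquad|\lambda_i(\alpha)|\le1\quad(\alpha\in\mathcal Q).$$
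Such poses exist by Fact A.4. For $N\ge24$ and $\Delta=2\omega/N$, capture the sweeps $\beta_i\oplus(-\omega+j\Delta)$, $0\le j\le N$. Define an image $\hat x(\alpha)$ pixel by pixel.

1. If the pixel has a single color throughout some sweep, assign that color.
2. Otherwise let $\hat c^+,\hat c^-$ be its first and last colors in the first sweep. Let $s_i$ be the midpoint of the first step of sweep $i$ in which it changes, and put $\hat\xi(\alpha)=\sum_i\lambda_i(\alpha)s_i$. Assign $\hat c^+$ if $\hat\xi(\alpha)\ge6\Delta$, and $\hat c^-$ if $\hat\xi(\alpha)<-6\Delta$. In the remaining case, call the pixel *undecided* and assign $(\hat c^++\hat c^-)/2$.

Finally put $\eta(\alpha)^2=\eta_0^2+\frac14\sum_{u\text{ undecided}}\|\hat c_u^+-\hat c_u^-\|^2$.

**Theorem 4.9 (Certification of six-axis motion).** PwS-6D captures at most $12(N+1)$ frames.

**(a)** The classifier is robust on $\mathcal Q$ if $\eta(\alpha)<R(\hat x(\alpha))$ for all $\alpha\in\mathcal Q$.

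**(b)** Suppose that $\|x(\alpha\oplus s)-x(\alpha\oplus(s+\Delta))\|\le\delta$ for all $\alpha\in\mathcal Q$ and $-\omega\le s\le\omega-\Delta$. With exact probabilities, the condition in (a) holds whenever $R^*(x(\alpha))>5\delta+3\eta_0$ on $\mathcal Q$.

The pair $(\hat x(\alpha),\eta(\alpha))$ depends only on the position of $\lambda(\alpha)$ relative to two hyperplanes per pixel. Thus (a) consists of finitely many checks. The proof is in Appendix E.

## 5 COMPARISON WITH THE BASELINE

This section is analytic. We report no experiments.

**Admissible distance between frames.** Take a binary halfspace classifier with unit normal $w$. The Hermite expansion of a function of $\langle w,\varepsilon\rangle$ shows that conditioning on $\varepsilon_C$ multiplies its variance by at most $\|w_C\|^2$. Hence $v(x,C)\le\|w_C\|^2/2$. Suppose that $q_{y_A}=0.6$ at two adjacent frames and that $\|w_C\|^2=10^{-3}$. Condition (1) requires their distance to be below $\sqrt2\,\Phi^{-1}(0.6)\sigma\approx0.36\sigma$. Condition (3) allows any distance below $\sqrt{2\log41}\,\sigma\approx2.7\sigma$.

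**Number of frames.**

| Certifier | Motion | Captured frames |
|---|---|---|
| PwS (Hu et al., 2024) | one axis | $\Omega(\Lambda/(k\gamma^2))$ in the worst case |
| PwS-A | one axis | $N_0+1+O(\sqrt{\Lambda(1+\Lambda)}/\gamma)$ |
| Any $\gamma$-correct certifier | one axis | $\Omega(\sqrt{\Lambda(1+\Lambda)}/\gamma)$ in the worst case |
| PwS-6D | six axes | at most $12(N+1)$ |

## 6 CONCLUSION AND LIMITATIONS

Restricting the certificate to the pixels that change strengthens the main theorem of pixel-wise smoothing. Combined with bisection, it attains the optimal number of frames for one-axis motion up to an absolute constant.

Our constants are not optimized, and (4) guarantees a saving only at small gaps, although PwS-A never uses more frames than its grid contains. The fully-covered coarse partition is still required. The lower bounds concern certifiers that learn the scene from frames captured within $\mathcal S$. The six-axis result needs a stronger assumption and loses accuracy on pixels that are not simple. It saves captured frames rather than classifier evaluations, and we do not claim that it is optimal.

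## A Preliminary Facts

**Fact A.1 (Cohen et al., 2019; Salman et al., 2019).** For measurable $f:\mathbb R^d\to[0,1]$, the map $x\mapsto\sigma\Phi^{-1}(\mathbb Ef(x+\varepsilon))$ is $1$-Lipschitz or identically infinite.

Consequently $\|z-x\|<R(x)$ implies $G(z)>0$, and $R^*(z)\ge R^*(x)-\|z-x\|$. Since $(\Phi^{-1})'\ge\sqrt{2\pi}$, we also have $R(x)\ge\sigma\sqrt{\pi/2}\,(p_A-p_B)$.

**Fact A.2 (Gaussian shifts).** Let $\sigma=1$ and $M_s=\exp(\langle s,\varepsilon\rangle-\|s\|^2/2)$. For bounded measurable $F$,
$$\mathbb EF(s+\varepsilon)=\mathbb E[F(\varepsilon)M_s],\qquad\mathbb EM_s=1,\qquad\mathbb E(M_s-1)^2=e^{\|s\|^2}-1.$$
In the orthonormal Hermite basis $(H_\nu)$, indexed by multi-indices, $M_s=\sum_\nu s^\nu H_\nu(\varepsilon)/\sqrt{\nu!}$ in $L^2$.

**Fact A.3 (Hoeffding, 1963).** The average of $n$ independent samples in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/2}$.

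**Fact A.4 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** A compact set spanning an $n$-dimensional vector space contains $n$ elements in terms of which each of its elements has coefficients in $[-1,1]$. To see this, choose a basis from the set with maximal absolute determinant and apply Cramer's rule.

## B Proofs for Certification with Restricted Variance (PwS-V)

### B.1 Proof of Lemma 4.2

Rescale so that $\sigma=1$, and put $s=z-x$. If $\|s\|<R(x)$, Fact A.1 applies. Otherwise the hypothesis gives $p_A>p_B$ and
$$2\bar v\,(e^{\|s\|^2}-1)<(p_A-p_B)^2.$$
The likelihood ratio $M_s$ depends only on $\varepsilon_C$ and has mean one. Therefore
$$q(z)-q(x)=\mathbb E\Big[\big(\mathbb E[p(x+\varepsilon)\mid\varepsilon_C]-q(x)\big)(M_s-1)\Big].$$
By Cauchy–Schwarz, $\|q(z)-q(x)\|^2\le v(x,C)(e^{\|s\|^2}-1)$. For every $y\ne y_A$ it follows that
$$q_{y_A}(z)-q_y(z)\ge p_A-p_B-\sqrt2\,\|q(z)-q(x)\|>0.\qquad\square$$

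### B.2 Proof of Theorem 4.3

Let $z$ be a frame in the $i$-th interval. Each pixel of $z$ equals the corresponding pixel of $x_i$ or of $x_{i+1}$. So $z$ agrees with both outside $C_i$ and, as observed by Hu et al.,
$$\|z-x_i\|^2+\|z-x_{i+1}\|^2=\|x_{i+1}-x_i\|^2.$$
By (3), $\|z-x_j\|<r(x_j,C_i)$ for $j=i$ or $j=i+1$. Lemma 4.2 gives $G(z)>0$. $\square$

## C Proofs for Certification with Adaptive Partitions (PwS-A)

### C.1 Proof of Lemma 4.5

Translate and rescale so that $z_0=0$ and $\sigma=1$. Let $z_j'$ be $z_j$ with its entries on $C_j$ set to zero.

*Step 1: shifts outside $C_j$.* We show that $\sum_jv(z'_j,C_j)\le2ek$.

Expand one component of $p$ as $f=\sum_\nu\hat f_\nu H_\nu$. Fix $j$, and split $\nu=(\mu,\kappa)$ into its parts on and off $C_j$. Let $s$ be the part of $z_j$ off $C_j$. By Fact A.2, the coefficient of $H_\mu$ in $\mathbb E[f(z_j'+\varepsilon)\mid\varepsilon_{C_j}]$ is $\sum_\kappa\hat f_{(\mu,\kappa)}s^\kappa/\sqrt{\kappa!}$. The multinomial theorem gives
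$$\sum_\kappa(1+|\kappa|)\frac{s^{2\kappa}}{\kappa!}=(1+\|s\|^2)e^{\|s\|^2}\le2e.$$
Parseval's identity and Cauchy–Schwarz now yield
$$\operatorname{Var}\mathbb E[f(z_j'+\varepsilon)\mid\varepsilon_{C_j}]\le2e\sum_{\mu\ne0}\sum_\kappa\frac{\hat f_{(\mu,\kappa)}^2}{1+|\kappa|}\le2e\sum_{\nu\ne0}\hat f_\nu^2\,\frac{|\nu_{C_j}|}{|\nu|}.$$
The last inequality uses $1/(1+|\kappa|)\le|\mu|/(|\mu|+|\kappa|)$ for $|\mu|\ge1$.

Each coordinate belongs to at most $k$ of the sets, so $\sum_j|\nu_{C_j}|\le k|\nu|$. Summing over $j$ and over the components of $p$ gives
$$\sum_jv(z_j',C_j)\le2ek\,\mathbb E\|p(\varepsilon)\|^2\le2ek.$$

*Step 2: shifts inside $C_j$.* Let $g(\varepsilon_{C_j})=\mathbb E[p(z_j'+\varepsilon)\mid\varepsilon_{C_j}]$ and $a=(z_j)_{C_j}$. Then $v(z_j,C_j)$ is the total variance of $g(a+\varepsilon_{C_j})$. A variance is at most the second moment about any fixed point, so
$$v(z_j,C_j)\le\mathbb E\big[\|g(\varepsilon_{C_j})-q(z_j')\|^2M_a\big].$$
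We have $M_a\le2+(M_a-1)^2/4$, because $(M_a-3)^2\ge0$. Also, two probability vectors have squared distance at most $2$. Using $\|a\|\le1$, we obtain
$$v(z_j,C_j)\le2v(z_j',C_j)+\tfrac12\big(e^{\|a\|^2}-1\big)\le2v(z_j',C_j)+\|a\|^2.$$
Summing over $j$ and using $4e<11$ completes the proof. $\square$

### C.2 Proof of Theorem 4.6

**(a)** On acceptance, the intervals that passed form a partition into fully-covered intervals, so Theorem 4.3 applies. Under (1), every single step passes, so the algorithm cannot abstain.

**(b)** At every grid frame $p_A-p_B\ge\gamma/2$. Fact A.1 gives $R>\sigma\gamma/2\ge\delta$, so the algorithm accepts. It captures one additional frame per failed interval, and it remains to count failures.

Put $L=N\delta^2/\sigma^2=\Lambda/k$. Consider the level of the bisection at which intervals have $2^i$ steps, and put $h=2^i\delta^2/\sigma^2$. This level has $L/h$ intervals. By (G1), the increments of the steps within one interval have disjoint supports. Hence its end frames have squared distance at most $h\sigma^2$.

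*A failure requires large restricted variance.* Suppose that $h\le\gamma$, and that an interval with left frame $z$ and changed set $C$ fails. Then $r(z,C)^2\le h\sigma^2$, so
$$\frac{\gamma^2}{8\bar v}\le e^h-1\le2h.$$
By $\gamma$-accuracy,
$$v(z,C)\ge\frac{\gamma^2}{16h}-\frac\gamma{32}\ge\frac{\gamma^2}{32h}.\tag{5}$$

*The total restricted variance of a level is bounded.* Group all intervals of the level, tested or not, into windows of $m=\lceil1/(kh)\rceil$ consecutive intervals. The last window may be shorter. There are at most $1+kL=1+\Lambda$ windows.

In one window, let $z_1,z_2,\dots$ be the left frames, let $C_1,C_2,\dots$ be the changed sets, and put $z_0=z_1$. For each pixel $u$ let $T_u=\sum_j\|(z_{j+1}-z_j)_u\|^2$, summed over consecutive left frames of the window. Then
$$\sum_uT_u\le(m-1)h\sigma^2\le\sigma^2/k.$$
By (G3), at most $k$ terms of $T_u$ are nonzero, so Cauchy–Schwarz gives $\|(z_j-z_0)_u\|^2\le kT_u$. Also by (G3), $u$ belongs to at most $k$ of the sets $C_j$. It follows that
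$$\|z_j-z_0\|^2\le\sigma^2,\qquad\sum_j\|(z_j-z_0)_{C_j}\|^2\le k^2\sum_uT_u\le k\sigma^2.$$
By Lemma 4.5, the restricted variances in the window sum to at most $12k$.

*Summing over levels.* Together with (5), this shows that a level with $h\le\gamma$ has at most $Bh$ failures, where $B=384k(1+\Lambda)/\gamma^2$. Every level also has at most $L/h$ failures.

Let $h_*=\sqrt{L/B}$, and note that $h_*\le\gamma$. Use the first bound for $h\le h_*$ and the second for $h>h_*$. Since $h$ doubles from level to level, the number of failures is at most
$$2Bh_*+\frac{2L}{h_*}=4\sqrt{LB}=\frac{4\sqrt{384\,\Lambda(1+\Lambda)}}{\gamma}\le\frac{80\sqrt{\Lambda(1+\Lambda)}}\gamma.$$

**(c)** The algorithm can request at most $(N+1)|\mathcal Y|$ class probabilities and $4N$ restricted variances. This is a fixed list of at most $2N(|\mathcal Y|+2)$ quantities. Estimate each requested quantity, using (2) for the variances, from
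$$n=\big\lceil2(64/\gamma)^2\log\big(4N(|\mathcal Y|+2)/\zeta\big)\big\rceil$$
samples. By Fact A.3 and a union bound over the list, all errors are at most $\gamma/64$ with probability at least $1-\zeta$. Shift each estimate by $\gamma/64$ in the conservative direction and clip it to $[0,1]$. The resulting bounds are valid and $\gamma$-accurate. The number of tested intervals is at most twice the number of captured frames, which gives the stated cost. $\square$

## D Proof of the Lower Bounds (Theorem 4.7)

### D.1 Realizing image paths by point clouds

Take $f_x=f_y=1$, $c_x=c_y=0$, and camera translations $(\alpha,0,0)$ with $\alpha\in\mathcal S=[0,\frac14]$. The image has one row and one channel, and all scene points have $Y=Z/2$. We show that the even columns can start at color $0$ and follow any prescribed finite sequences of changes, while the odd columns keep color $0$.

For each even column $u$, place a point of color $0$ at depth $3$ with $X=3(u+\frac12)$. It stays in column $u$. Place a masking point of color $0$ at depth $1$ with $X=u+\frac32$. It stays in column $u+1$.

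For changes at poses $\tau_1<\tau_2<\cdots$, choose depths $3>Z_1>Z_2>\cdots>1$. Place a point of the $i$-th prescribed color at depth $Z_i$ with $X=(u+1)Z_i+\tau_i$. Its image position is $u+1+(\tau_i-\alpha)/Z_i$. It is hidden behind the mask for $\alpha\le\tau_i$. For $\alpha>\tau_i$ it lies in column $u$, in front of all earlier arrivals. This realizes the prescribed path.

### D.2 The hard scenes

Put $W=\max\{1,\lfloor\Lambda/16\rfloor\}$ and $\ell=\sigma\sqrt{\Lambda/W}$. Then
$$W\ge(1+\Lambda)/33,\qquad\ell\ge8k\sigma\gamma,\qquad\ell\ge4\sigma\ \text{ if }W\ge2.$$
For a power of two $m$, set
$$N_0=kW,\qquad N=kWm,\qquad\delta=\frac{\ell}{k\sqrt m},\qquad a=\frac\delta{\sqrt2}.$$
Thus $kN\delta^2/\sigma^2=\Lambda$. Take $m$ so large that $\delta\le\sigma\gamma/2$, $ka\le1$, and $m\ge2J$ for both powers of two $J$ chosen below. Divide $\mathcal S$ into $N$ equal steps. All color changes occur at midpoints of steps.

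There are $W$ disjoint groups of even columns. Each group consists of $m$ pairs, and each pair has a *plus* pixel and a *minus* pixel. The *base scene* processes the groups in order and makes $k$ passes over each. A pass has $m$ steps, and its $i$-th step raises both pixels of the $i$-th pair by $a$.

Split each pass into $J$ equal *blocks*, giving $kWJ$ blocks in all. For a block $I$, the scene $V_I$ differs from the base scene only inside $I$. It first raises the $m/J$ minus pixels of that block, two per step, and then the plus pixels in the same way.

All these scenes satisfy (G1)–(G3), with the passes as coarse intervals. Outside the interior of $I$, the frames of $V_I$ equal those of the base scene. At the middle of $I$, the signed sum (plus pixels minus minus pixels) over the block's pairs is $-am/J$, and every other pair is balanced.

We use the following standard coupling argument. Suppose that an instance with $G\equiv\gamma$ and a non-robust instance give the certifier identical information until it captures a frame in the interior of $I$. Run it on both with the same random bits. The acceptance probabilities differ by at least $1/3$, so it captures such a frame with probability at least $1/3$. If this holds for every block, with the same distribution of captured poses on the robust side, then
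$$\mathbb E[\text{number of frames}]\ge kWJ/3.\tag{6}$$

Finally let $b=\sigma\Phi^{-1}(\frac{1+\gamma}2)$. Convexity of $\Phi^{-1}$ on $[\frac12,1)$, together with $\gamma\le\frac12$ and $\Phi^{-1}(\frac34)<1/\sqrt2$, gives $b\le\sqrt2\,\sigma\gamma$.

### D.3 Proof of part (a)

Let $J$ be the largest power of two not exceeding $\ell/(8k\sigma\gamma)$. Then $J\ge1$, and $N_0\le kWJ\le\sqrt{\Lambda W}/(8\gamma)$. Since $W\le1+\Lambda$, this gives the stated bound on $N_0$.

For an input image, let $U_w$ and $D_w$ be the sum and the signed sum over group $w$, each divided by $\sqrt{2m}$. Let $D_0$ and $D_{W+1}$ be the values of two odd columns. These linear functionals are orthonormal, so under smoothing they are independent Gaussians of variance $\sigma^2$. The base classifier computes
$$\hat w=\operatorname*{arg\,max}_{0\le j\le W}\ \sum_{i=1}^j(U_i-\ell/2),$$
with ties broken toward the smallest index. It outputs $y_A$ exactly when $D_{\hat w}+D_{\hat w+1}+\sqrt2\,b>0$.

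In the base scene, all $D_w$ have mean zero and are independent of $\hat w$. Hence $q_{y_A}=\Phi(b/\sigma)=(1+\gamma)/2$, and $G\equiv\gamma$.

Now consider $V_I$ at the middle of a block $I$ belonging to group $w$. The mean of $U_i$ is $ka\sqrt{2m}=\ell$ for $i<w$, and $0$ for $i>w$. For $j\ge1$, the event $\hat w=w+j$ implies $\sum_{i=w+1}^{w+j}(U_i-\ell/2)\ge0$. The event $\hat w=w-1-j$ implies $\sum_{i=w-j}^{w-1}(U_i-\ell/2)\le0$. Both events are impossible if $W=1$. Otherwise $\ell\ge4\sigma$, and each has probability at most $\Phi(-2\sqrt j)\le\frac12e^{-2j}$. Thus
$$\Pr\big(\hat w\notin\{w-1,w\}\big)\le\sum_{j\ge1}e^{-2j}<\tfrac16.$$

The mean of $D_w$ is $-\ell/(2kJ)\le-4\sigma\gamma\le-2\sqrt2\,b$, and all other $D_i$ have mean zero. Conditionally on $\hat w\in\{w-1,w\}$, the probability of $y_A$ is therefore at most $(1-\gamma)/2$. Conditionally on any other value, it is $(1+\gamma)/2$. Hence $q_{y_A}<\frac12$, and the classifier is not robust on $V_I$.

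The classifier is the same in all these instances, so (6) applies even when it is known. The expected number of frames is at least
$$\frac{kWJ}3\ge\frac{\sqrt{\Lambda W}}{48\gamma}\ge\frac{\sqrt{\Lambda(1+\Lambda)}}{300\gamma}.\qquad\square$$

### D.4 Proof of part (b)

Let $J$ be the largest power of two not exceeding $\ell^2/(8k^2\sigma^2\gamma^2)$. Let $D_I$ be the signed sum over the pairs of block $I$, divided by $\sqrt{2m/J}$. Let $h_I$ be the classifier that outputs $y_A$ exactly when $D_I+b>0$. Define $h_0$ in the same way, with the value of an odd column in place of $D_I$.

At the middle of $I$ in $V_I$, we have $D_I=-\ell/(2k\sqrt J)\le-\sqrt2\,\sigma\gamma\le-b$. So $h_I$ is not robust on $V_I$.

We have $D_I=0$ at all frames of the base scene, and at all frames of $V_I$ outside the interior of $I$. At these frames, both $h_I$ and $h_0$ have $q_{y_A}=(1+\gamma)/2$. Both also have exact $\ell_2$ robustness radius $b$, because Gaussian smoothing preserves the decision boundary of a halfspace classifier.

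In case (i), compare $(\text{base},h_I)$ with $(V_I,h_I)$. The distribution of captured poses does not depend on $I$. In case (ii), compare $(\text{base},h_0)$ with $(V_I,h_I)$. In both cases (6) applies, and the expected number of frames is at least
$$\frac{kWJ}3\ge\frac{W\ell^2}{48k\sigma^2\gamma^2}=\frac\Lambda{48k\gamma^2}.\qquad\square$$

## E Proof of Certification of Six-Axis Motion (Theorem 4.9)

**(a)** By Fact A.1, it suffices to prove that
$$\|x(\alpha)-\hat x(\alpha)\|\le\eta(\alpha)\qquad(\alpha\in\mathcal Q).\tag{7}$$

Consider a simple pixel, and suppose first that it has a single color throughout sweep $i$. Then $c^+=c^-$, or $\xi(\beta_i)\ge\omega$, or $\xi(\beta_i)<-\omega$. Since $\xi$ varies by at most $\omega$, the last two cases give $\xi\ge0$ on $\mathcal Q$ and $\xi<0$ on $\mathcal Q$, respectively. In every case the assigned color is correct on all of $\mathcal Q$.

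Otherwise the pixel changes in every sweep. Then $\hat c^\pm=c^\pm$, and $|s_i-\xi(\beta_i)|\le\Delta/2$ for every $i$. Linearity gives $\xi(\alpha)=\sum_i\lambda_i(\alpha)\xi(\beta_i)$, and therefore
$$|\hat\xi(\alpha)-\xi(\alpha)|\le6\Delta.\tag{8}$$
So the assigned color is correct unless the pixel is undecided, in which case the error is $\frac12\|c^+-c^-\|$.

A pixel that is not simple is assigned an observed color or the average of two observed colors. Its error is at most the diameter of its color range. Summing squared errors over all pixels proves (7).

**(b)** By (8), a simple pixel that is undecided at $\alpha$ satisfies $-12\Delta\le\xi(\alpha)<12\Delta$. Since $12\Delta\le\omega$, it changes from $c^+$ to $c^-$ in exactly one of the $24$ steps of length $\Delta$ between $\alpha\oplus(-12\Delta)$ and $\alpha\oplus12\Delta$. Hence the sum of $\|c^+-c^-\|^2$ over these pixels is at most $24\delta^2$. The corresponding sum over undecided pixels that are not simple is at most $\eta_0^2$. Thus
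$$\eta(\alpha)^2\le6\delta^2+\tfrac54\eta_0^2,\qquad\text{so}\qquad2\eta(\alpha)\le5\delta+3\eta_0 .$$
By Fact A.1 and (7), $R^*(\hat x(\alpha))\ge R^*(x(\alpha))-\eta(\alpha)>\eta(\alpha)$. $\square$
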